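# When are cutoff strategies optimal? Secretary problems with unnoticed missing observations and monotone rank utilities

Claude

*Autonomous unpublished manuscript*

**Abstract** An employer interviews a random number $M$ of available applicants, while the unavailable ones pass unnoticed. Her payoff is a bounded non-increasing function of the rank of the applicant hired. We ask for which distributions of $M$ a cutoff strategy, which accepts each relative rank from some interview onwards, is optimal for every such utility. When the rank is taken among all $N$ applicants, it suffices that $M$ has a non-decreasing hazard rate. When it is taken among the available applicants, it suffices that $P(M=j)/\sum_{n>j}n^{-1}P(M=n)$ is non-decreasing in $j$. For distributions with no mass at 1 or 2, each condition is also necessary. Both hold for all log-concave distributions. Under a stronger assumption, the second model has optimal cutoffs even with several positions and refusable offers. An example shows that monotonicity in time can fail when the employer sees which observations are missing.

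*2020 Mathematics Subject Classification:* 60G40; 62L15.

*Key words and phrases:* secretary problem, missing observations, random horizon, random freeze, rank utility, stopping islands.

## 1. Introduction

We study two selection problems in which an employer (she) meets applicants (he) in random order. Only some of the applicants are available, and the set of those available is independent of the ranking. Its size $M$ has a known distribution $\pi_j=P(M=j)$. The employer ranks each available applicant relative to those already interviewed, and must accept or reject him at once. She does not see the unavailable applicants go by, so she learns $M$ only when the interviews have ended.

A *utility* is a bounded non-increasing function $u:\{1,2,\dots\}\to\mathbb R$. Hiring an applicant of rank $k$ pays $u(k)$, and hiring nobody pays 0. In Model One the rank is taken among all $N$ applicants, where $N$ is known. In Model Two it is taken among the available applicants, and $M$ may be unbounded. A *cutoff strategy* is given by numbers $t_1\le t_2\le\dots\le\infty$. It accepts the $j$-th interviewee, of relative rank $r$, if and only if $j\ge t_r$.

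These two ways of counting the rank are those of Ramsey [15], whose second model was proposed by Tamaki [19]. Ramsey asks for the form of the optimal strategy when only the best applicant has value, availabilities are independent, and the employer sees the gaps in the sequence. Here the utility and the distribution of $M$ are arbitrary and the gaps are unseen. Model One is then the random freeze model of Samuel-Cahn [17], and Model Two is the random horizon model of Presman and Sonin [14], each with a general utility.

When the number of applicants is known, cutoff strategies are optimal for every monotone utility (see Gusein-Zade [9] and Mucci [12]). Presman and Sonin [14] discovered that this fails for a random number, since the stopping set may split into several "islands". For the best choice problem, they showed that one island is guaranteed when $\pi_j-\sum_{n>j}\pi_n/n$ changes sign once, from negative to positive. Irle [10] and Petruccelli [13] continued this analysis. Rasmussen [16] considered more general payoffs and sought conditions on them that yield simple rules, but the islands show that the distribution of $M$ cannot be ignored.

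Beyond best choice, the structural results known to us concern special cases. Gianini-Pettitt [7] studies the expected rank. Kawai and Tamaki [11] treat the choice of one of the two best for uniformly distributed $M$. Goldenshluger, Malinovsky and Zeevi [8] give a general algorithm. They note that the choice of one of the $k$ best appears to have been studied only in that one case, and that no characterization of optimal policies for general distributions was available. Bruss and Samuels [3] allow general losses in a different model, where arrival times are observed. Tamaki [20] and Ano [1] consider multiple selections with a random horizon, for best choice and last success payoffs.

We show that one sequence governs all utilities at once. Let $m\ge1$ be the supremum of the support of $M$, put $Q_j=P(M>j)$, and define

$$G_j=\frac{Q_j}{N}\ \text{ in Model One},\qquad G_j=\sum_{n>j}\frac{\pi_n}{n}\ \text{ in Model Two}.$$

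Thus $G_j$ is the probability that there is a $(j+1)$-th interviewee and that he is the best. Put

$$\rho_j=\pi_j/G_j\quad(1\le j<m),\qquad \rho_j=\infty\quad(j\ge m).$$

Our main result, for either model, is the following.

> *If $\rho$ is non-decreasing, then for every utility some cutoff strategy is optimal. When $\pi_1=\pi_2=0$, the converse also holds.*

One-step look-ahead rules are generally not optimal here. We use instead a look-ahead that is allowed to keep the current applicant for one more interview. Its gain is linear in $u$, and its signs control the stopping set. This extends the sign-change argument of [14].

Section 2 develops the method, proves the converse for both models and treats Model One. Section 3 treats Model Two, including distributions for which the usual monotonicity is reversed, and problems with several positions. Section 4 lists some remaining questions.

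## 2. Model One

Label the available applicants $1,\dots,M$ in order of interview, and give the remaining labels to the others. The relative ranks are then independent of each other and of $M$, and the $j$-th is uniform on $\{1,\dots,j\}$. In Model Two we use an infinite sequence with these properties. The optimality equation and Lemmas 2.1–2.3 apply to both models.

### 2.1. The Optimality Equation

For $r\le j\le n$, let $R^n_{j,r}$ be the rank, among the first $n$ applicants, of the one who is $r$-th best among the first $j$. As $n$ grows this is a Markov chain: the $n$-th applicant raises a rank $k$ to $k+1$ with probability $k/n$. Write $U_n(j,r)=\mathbb E\,u(R^n_{j,r})$. For $j<n$,

$$U_n(j,r)=\Big(1-\frac r{j+1}\Big)U_n(j+1,r)+\frac r{j+1}\,U_n(j+1,r+1).\tag{1}$$

Clearly $R^n_{j,r}$ increases with $r$. Since (1) holds for every $u$, it follows that $R^n_{j,r}$ is stochastically non-increasing in $j$.

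It is convenient not to condition on the interviews having lasted. The expected reward from accepting the $j$-th applicant with relative rank $r$, counted as 0 when $M<j$, is

$$g_j(r)=Q_{j-1}U_N(j,r)\ \text{ in Model One},\qquad g_j(r)=\sum_{n\ge j}\pi_nU_n(j,r)\ \text{ in Model Two}.$$

It is non-increasing in $r$, and we set $g_j=0$ for $j>m$. Let $v_j\ge0$ be the optimal expected reward among strategies that reject the first $j$ applicants. Both $g_j$ and $v_j$ are bounded by $Q_{j-1}\sup|u|$, which tends to 0. The optimality equation is

$$v_j=\frac1{j+1}\sum_{s=1}^{j+1}\max\{g_{j+1}(s),v_{j+1}\}.\tag{2}$$

Put $d_j(r)=g_j(r)-v_j$. By the standard theory of optimal stopping [5], it is optimal to accept exactly when $d_j(r)\ge0$. Moreover, after any history that it reaches with positive probability, an optimal strategy must accept if $d_j(r)>0$ and reject if $d_j(r)<0$.

Since $d_j(r)$ is non-increasing in $r$, a cutoff strategy is optimal whenever

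$$d_j(r)\ge0\ \Longrightarrow\ d_{j+1}(r)\ge0\tag{3}$$

for all $r\le j<m$. One takes $t_r=\min\{j: r\le j\le m,\ d_j(r)\ge0\}$, with $\min\emptyset=\infty$.

### 2.2. Form of the Optimal Strategy

For $r\le j$ define

$$L_j(r)=\frac1{j+1}\sum_{s=1}^{j+1}g_{j+1}(\min\{s,r\})-g_j(r).$$

This is the gain from waiting for one more interview and, if it takes place, hiring the better of the two applicants. The employer does not have this option, but its value is informative.

**Lemma 2.1.** *Fix $r\le j$ and omit $r$ from the notation.*

1. *If $d_j\ge0$ and $L_j>0$, then $d_{j+1}>0$. If $d_j<0$ and $L_j\le0$, then $d_{j+1}<0$.*
2. *If $L_k\le0$ for all $k\ge j$, then $d_j\ge-L_j$. If $L_k\ge0$ for all $k\ge j$, then $d_j\le-L_j$.*

**Proof.** The function $\varphi(x)=\frac1{j+1}\sum_s\max\{g_{j+1}(s),x\}$ is non-decreasing and 1-Lipschitz. We have $v_j=\varphi(v_{j+1})$ and $g_j(r)+L_j=\varphi(g_{j+1}(r))$. Hence

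$$d_j+L_j=\theta_jd_{j+1}\quad\text{for some }\theta_j\in[0,1].$$

This gives Part 1. Iterating, and using $d_k\to0$, we obtain

$$d_j=-L_j-\sum_{k>j}\theta_j\cdots\theta_{k-1}L_k,$$

which gives Part 2. ■

To compute $L_j(r)$, put

$$\Phi(k)=\sum_{s=1}^k\big(u(s)-u(k+1)\big)=\sum_{s=1}^k s\big(u(s)-u(s+1)\big).$$

For every utility, $\Phi$ is non-negative and non-decreasing.

**Lemma 2.2.** *For $r\le j<n$,*

$$\frac1{j+1}\sum_{s=1}^{j+1}U_n(j+1,\min\{s,r\})-U_n(j,r)=\frac1n\,\mathbb E\,\Phi\big(R^{n-1}_{j,r}\big).$$

**Proof.** Let $x$ be the $r$-th best of the first $j$ applicants, and let $y$ be the $(j+1)$-th applicant. If $y$ has relative rank $s$, the better of the two has rank $\min\{s,r\}$ among the first $j+1$. The left-hand side is therefore the expected gain from exchanging $x$ for $y$ whenever $y$ is better, with ranks taken among the first $n$.

The applicants $j+1,\dots,n$ are exchangeable, so we may take $y$ to be the $n$-th applicant instead. Suppose $x$ has rank $k$ among the first $n-1$. The rank $s$ of $y$ is uniform on $\{1,\dots,n\}$. The gain is $u(s)-u(k+1)$ if $s\le k$, and 0 otherwise. Its conditional mean is $\Phi(k)/n$. ■

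For $j<m$ it follows that

$$L_j(r)=G_j\Big[\mathbb E\,\Phi\big(R^{N-1}_{j,r}\big)-\rho_jU_N(j,r)\Big]\quad\text{in Model One},\tag{4}$$

$$L_j(r)=\sum_{n>j}\frac{\pi_n}n\,\mathbb E\,\Phi\big(R^{n-1}_{j,r}\big)-\pi_ju(r)\quad\text{in Model Two}.\tag{5}$$

If $m$ is finite, then $L_m(r)=-g_m(r)$, and $L_j(r)=0$ for $j>m$.

The next lemma shows that any descent of $\rho$, however small, is detected by a utility taking three values.

**Lemma 2.3.** *In either model, suppose that $\pi_1=\pi_2=0$ and that $\rho$ fails to be non-decreasing. Then there are $c,\varepsilon>0$ such that no cutoff strategy is optimal for*

$$u(k)=c+\mathbf 1\{k=1\}+\varepsilon\,\mathbf 1\{k\le2\}.$$

**Proof.** Each $d_i(r)$ is continuous in $(c,\varepsilon)$. It is also non-decreasing in $c$: raising $c$ by $h$ adds $hQ_{i-1}$ to $g_i(r)$ and at most $hQ_i$ to $v_i$.

Choose $j$ with $\rho_*:=\inf_{i>j}\rho_i<\rho_j$. Then $\pi_j>0$ and $3\le j<m$.

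*Step 1: a violation of monotonicity.* Let $\varepsilon=0$. Then $\Phi\equiv1$, and $g_i(r)=cQ_{i-1}$ for $r\ge2$. In both models,

$$L_i(2)=G_i-c\pi_i.$$

Accepting the next applicant gives $v_i\ge G_i+cQ_i$, so

$$d_i(2)\le c\pi_i-G_i.\tag{6}$$

We claim that some $c_1>0$ satisfies $c_1\rho_*<1$ and gives $d_j(2)>0$.

If $\rho_*>0$, then at $c=1/\rho_*$ we have $L_j(2)<0$ and $L_i(2)\le0$ for $i>j$. Lemma 2.1 gives $d_j(2)>0$, and we take $c_1$ slightly below $1/\rho_*$.

If $\rho_*=0$, the bound $v_j\le(c+1)Q_j$ gives $d_j(2)\ge c\pi_j-1$, so any $c_1>1/\pi_j$ will do.

Choose $k>j$ with $c_1\rho_k<1$. Then $k<m$, and (6) gives $d_k(2)<0$. Also $d_j(3)=d_j(2)>0$. By continuity we can now fix $\varepsilon>0$ such that, at $c=c_1$,

$$d_j(3)>0>d_k(2).$$

*Step 2: a violation that is reached.* Put $f(c)=\max_{3\le i<k}d_i(3)$. At $c=0$ we have $g_i(3)=0<v_i$, so $f(0)<0<f(c_1)$. Let $c_2$ be the least zero of $f$ in $(0,c_1)$. Choose $i$ with $3\le i<k$ and $d_i(3)=0$ at $c_2$. Since $\varepsilon>0$, we have $g_i(2)>g_i(3)$, so $d_i(2)>0$ there. Hence, for $c$ slightly below $c_2$,

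$$d_i(2)>0,\qquad d_k(2)<0,\qquad d_l(l)\le d_l(3)<0\quad(3\le l<k).$$

Since $\pi_1=\pi_2=0$, equations (1) and (2) also give

$$g_2(2)=\frac{g_3(2)+2g_3(3)}3<\frac{g_3(1)+g_3(2)+g_3(3)}3\le v_2,$$

$$g_1(1)=\frac{g_2(1)+g_2(2)}2<\frac{g_2(1)+v_2}2\le v_1.$$

Thus every optimal strategy rejects throughout the history of relative ranks $(1,2,\dots,k-1)$. It must accept relative rank 2 after the history $(1,\dots,i-1)$, and reject relative rank 2 after the history $(1,\dots,k-1)$. Both situations have positive probability and $i<k$. No cutoff strategy does both. ■

**Theorem 2.4 (Form of the optimal strategy, Model One).**

1. *If the hazard rate $P(M=j\mid M\ge j)$ is non-decreasing on $1\le j\le m$, then for every utility a cutoff strategy is optimal. More generally, if it is non-decreasing for $j\ge j_0$, then (3) holds for $j_0\le j<m$.*
2. *Suppose $\pi_1=\pi_2=0$. If for every utility a cutoff strategy is optimal, then the hazard rate is non-decreasing.*

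**Proof.** The number $\rho_j=N\pi_j/Q_j$ is an increasing function of the hazard rate, so Part 2 is Lemma 2.3.

For Part 1, let $j_0\le j<m$ and $d_j(r)\ge0$. Then $U_N(j,r)\ge0$, because $v_j\ge0$. If $L_j(r)>0$, Part 1 of Lemma 2.1 applies.

Suppose that $L_j(r)\le0$. As $k$ increases from $j$, the quantity $\mathbb E\,\Phi(R^{N-1}_{k,r})$ does not increase, while $\rho_k$ and $U_N(k,r)$ are non-negative and do not decrease. By (4), $L_k(r)\le0$ for $j\le k<m$. Also $L_m(r)=-\pi_mU_N(m,r)\le0$. Part 2 of Lemma 2.1 now gives $d_{j+1}(r)\ge0$. ■

### 2.3. Examples

Suppose the applicants are available independently, with probabilities $p_1,\dots,p_N$. Then $M$ is log-concave, so its hazard rate is non-decreasing. A cutoff strategy is therefore optimal for all $p_1,\dots,p_N$ and every utility.

For an example with islands, take $N=5$, $(\pi_3,\pi_4,\pi_5)=(24,1,5)/30$ and $u=(4,1,0,0,0)$. In units of $1/30$,

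$$v_4=5,\qquad g_4=(20.4,\ 3.6,\ 0,\ 0),\qquad v_3=8.85,\qquad g_3(2)=9.$$

Relative rank 2 should be accepted at the third and fifth interviews, but rejected at the fourth.

## 3. Model Two

The rank is now taken among the available applicants. A longer search then indicates stronger competition for whoever is hired, so the comparison used in Theorem 2.4 no longer suffices.

### 3.1. The Optimality Equation

Equation (2) is unchanged, and (1) gives

$$g_j(r)=\pi_ju(r)+g_{j+1}(r)-\frac r{j+1}\big(g_{j+1}(r)-g_{j+1}(r+1)\big).\tag{7}$$

For $j<m$, equation (5) can be written as

$$L_j(r)=G_j\big[B_j(r)-\rho_ju(r)\big],\qquad B_j(r)=\sum_{n>j}\frac{\pi_n}{nG_j}\,\mathbb E\,\Phi\big(R^{n-1}_{j,r}\big).\tag{8}$$

The series converges because $\Phi(k)\le2k\sup|u|$. Increasing $j$ affects $B_j(r)$ in two opposite ways. It lowers each expectation, but it moves the weights towards larger $n$.

### 3.2. Form of the Optimal Strategy

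When $\rho$ is monotone, it decides which effect prevails. The proof uses the classical embedding of a Pólya urn in Yule processes (Athreya and Karlin [2]), in which $\rho$ appears as a killing rate.

**Lemma 3.1.** *Let $r\le j$ and $j+1<m$. If $\rho_n$ is non-decreasing for $n>j$, then $B_{j+1}(r)\le B_j(r)$. If it is non-increasing for $n>j$, then $B_{j+1}(r)\ge B_j(r)$.*

**Proof.** Let $Y_1,\dots,Y_{j+2}$ be independent right-continuous Yule processes. Each starts from one individual, and every individual gives birth at rate 1. Let $\xi$ be an independent exponential variable of mean 1. For $i\in\{j,j+1\}$, put

$$X=Y_1+\dots+Y_r,\qquad Z_i=Y_1+\dots+Y_{i+1},\qquad T_i=\inf\Big\{t:\int_0^t\rho_{Z_i(s)}\,ds>\xi\Big\}.$$

While $Z_i=n$, births occur at rate $n$ and the clock $T_i$ rings at rate $\rho_n$ (immediately, if $n=m$). Since $G_{n-1}=G_n+\pi_n/n$, the clock rings before the next birth with probability

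$$\frac{\rho_n}{n+\rho_n}=\frac{\pi_n}{nG_{n-1}}=1-\frac{G_n}{G_{n-1}}.$$

As $Z_i(0)=i+1$, the product over successive states telescopes to

$$P\big(Z_i(T_i)=n\big)=\frac{\pi_n}{nG_i},\qquad n>i.$$

These probabilities sum to 1, so $T_i$ is finite almost surely.

Condition on $\xi$ and on the path of $Z_i$. The parent at each birth is still chosen uniformly from the population. Hence the birth taking $Z_i$ from $n$ to $n+1$ raises $X$ from $k$ to $k+1$ with probability $k/n$. This is the transition of the rank chain at the $n$-th applicant. Given $Z_i(T_i)=n$, the variable $X(T_i)$ therefore has the distribution of $R^{n-1}_{i,r}$. It follows that

$$B_i(r)=\mathbb E\,\Phi\big(X(T_i)\big).\tag{9}$$

Now $Z_{j+1}\ge Z_j$ at all times. Thus $T_{j+1}\le T_j$ if $\rho$ is non-decreasing, and $T_{j+1}\ge T_j$ if $\rho$ is non-increasing. The same process $X$ serves for both values of $i$, and both $X$ and $\Phi$ are non-decreasing. The lemma follows from (9). ■

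**Theorem 3.2 (Form of the optimal strategy, Model Two).**

1. *If $\rho_j=\pi_j/\sum_{n>j}(\pi_n/n)$ is non-decreasing, then for every utility a cutoff strategy is optimal. More generally, if it is non-decreasing for $j\ge j_0$, then (3) holds for $j_0\le j<m$.*
2. *Suppose $\pi_1=\pi_2=0$. If for every utility a cutoff strategy is optimal, then $\rho$ is non-decreasing.*
3. *If $M$ is unbounded and $\rho$ is non-increasing, then for every utility $d_j(r)<0$ implies $d_{j+1}(r)<0$. Thus a relative rank that should be rejected once should be rejected ever after.*

**Proof.** For Part 1, let $j_0\le j<m$ and $d_j(r)\ge0$. Then $u(r)\ge0$, since $0\le g_j(r)\le Q_{j-1}u(r)$. If $L_j(r)>0$, apply Part 1 of Lemma 2.1.

Otherwise $B_j(r)-\rho_ju(r)\le0$. By Lemma 3.1, $B_k(r)-\rho_ku(r)$ is non-increasing on $j\le k<m$. If $m$ is finite, then also $L_m(r)=-\pi_mu(r)\le0$. Hence $L_k(r)\le0$ for all $k\ge j$, and Lemma 2.1 gives $d_{j+1}(r)\ge0$.

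Part 2 is Lemma 2.3.

For Part 3, a relative rank with $u(r)<0$ is always rejected, so let $u(r)\ge0$ and $d_j(r)<0$. If $L_j(r)\le0$, apply Part 1 of Lemma 2.1. Otherwise (8) and Lemma 3.1 give $L_k(r)>0$ for all $k\ge j$. Then $d_{j+1}(r)\le-L_{j+1}(r)<0$. ■

**Corollary 3.3.** *If $M$ has a non-decreasing hazard rate, then for every utility a cutoff strategy is optimal in Model Two. This includes all log-concave distributions, such as the binomial, Poisson, geometric and uniform distributions.*

**Proof.** We have $\rho_j=(\pi_j/Q_j)\big/\mathbb E[1/M\mid M>j]$. The numerator is non-decreasing and the denominator is non-increasing. ■

In the expected rank problem of [7], as formulated in [8], an employer who has rejected everybody receives the last applicant. The same condition is sufficient under this convention.

**Proposition 3.4.** *Suppose that in Model Two the last available applicant is hired whenever nobody has been accepted. If $\rho$ is non-decreasing, then for every utility a cutoff strategy is optimal.*

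**Proof.** The decision at interview $j$ matters only when $M>j$. Counting rewards on this event only, we replace $g_j(r)$ and $v_j$ by

$$\tilde g_j(r)=g_j(r)-\pi_ju(r),\qquad \tilde v_j=\frac1{j+1}\sum_{s=1}^{j+1}\Big[\pi_{j+1}u(s)+\max\{\tilde g_{j+1}(s),\tilde v_{j+1}\}\Big].$$

The extra term only adds a constant to $\varphi$. Hence Lemma 2.1 remains valid with $\tilde L_j(r)=\varphi(\tilde g_{j+1}(r))-\tilde g_j(r)$. This vanishes for $j\ge m$, and for $j<m$ Lemma 2.2 gives

$$\frac{\tilde L_j(r)}{G_j}=B_j(r)-\frac{\pi_{j+1}}{G_j}\cdot\frac1{j+1}\sum_{s=1}^{j+1}\big(u(r)-u(s)\big)^+.$$

The factor $\pi_{j+1}/G_j=\big(\rho_{j+1}^{-1}+(j+1)^{-1}\big)^{-1}$ is non-decreasing in $j$. So is the last average, since its terms do not decrease with $s$. By Lemma 3.1 the right-hand side is non-increasing in $j$, and Lemma 2.1 yields (3) as before. ■

### 3.3. Examples

**(a) The best choice condition is not enough.** Let $(\pi_3,\pi_4,\pi_5)=(8,1,5)/14$, so that $\rho=(0,0,6.4,1,\infty)$. For best choice, $L_j(1)=G_j-\pi_j$ is positive exactly when $j\le2$, so there is a single cutoff. For $u=(4,1,0,0,0)$ we obtain, in units of $1/14$,

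$$v_4=5,\qquad g_4=(21,4,0,0),\qquad v_3=9,\qquad g_3(2)=10.$$

Relative rank 2 is accepted at the third interview and rejected at the fourth.

**(b) The boundary case.** Let $\pi_n$ be proportional to $n!/\Gamma(n+1+\lambda)$, where $\lambda>1$. Then $\pi_{n-1}-\pi_n=\lambda\pi_n/n$, so $\rho_j=\lambda$ for all $j$. The time $T_i$ in (9) is exponential with rate $\lambda$ and independent of $X$, so the sign of $L_j(r)$ does not depend on $j$. By Lemma 2.1, relative rank $r$ is accepted, at any interview, if and only if

$$\sum_{k\ge1}k\big(u(k)-u(k+1)\big)\prod_{i=r}^{k-1}\frac i{i+\lambda}\ \le\ \lambda u(r).$$

Empty products equal 1. This solves the problem explicitly for every utility.

**(c) Reversed monotonicity.** Let $\pi_n$ be proportional to $n^{-\lambda}$ for $n\ge1$, where $\lambda>1$. Then

$$\frac1{\rho_j}=\frac1j\sum_{k\ge1}\Big(1+\frac kj\Big)^{-\lambda-1}=\frac1{\Gamma(\lambda+1)}\int_0^\infty\frac{x^\lambda e^{-x}}{j(e^{x/j}-1)}\,dx.$$

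This increases with $j$, so Part 3 of Theorem 3.2 applies.

**(d) Seeing the gaps.** Suppose, as in [15], that the employer sees the unavailable applicants pass. Let there be five applicants, each available independently with probability $0.96$, and let $u=(6,5,5,5,0)$. Suppose the third interviewee has relative rank 2. Accepting him pays exactly 5.

If one applicant remains, continuing pays $0.96\cdot21/4=5.04$, so she should reject him.

If two applicants remain and the next is available, then accepting that applicant pays $5.808$, $5$, $5$ or $1.16$, according to his relative rank. Rejecting that applicant pays $0.96\cdot21/5=4.032$. Continuing therefore pays

$$0.04\cdot5.04+0.96\cdot\frac{5.808+5+5+4.032}4=4.9632,$$

so she should accept the third interviewee.

She is thus more selective when fewer applicants remain. The monotonicity proposed for best choice in [15, Proposition 3.1] does not extend to all utilities, although Corollary 3.3 applies to the same applicants when the gaps are unseen.

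### 3.4. Several Positions and Refusals

Suppose now that there are finitely many positions, and that the payoff is the sum of the utilities of those hired. As in Smith [18], each offer is accepted independently with probability $a\in(0,1]$. An interviewee who declines still counts in the ranking. The proof below works with the marginal values of the positions, following Derman, Lieberman and Ross [6].

**Theorem 3.5.** *In Model Two, suppose that $\pi_j>0$ for all integers $0\le j\le m$, and that*

$$\eta_j=j\Big(\frac{\pi_{j-1}}{\pi_j}-1\Big)$$

*is non-decreasing on $1\le j\le m$. For every utility and every $a$, there are cutoffs $t_{l,r}$ with the following property. With $l$ positions vacant, it is optimal to make an offer to the $j$-th interviewee, of relative rank $r$, if and only if $j\ge t_{l,r}$. The cutoffs are non-decreasing in $r$ and non-increasing in $l$.*

*Note:* The assumption holds whenever $\pi$ is non-increasing and log-concave, in particular for the geometric distribution and the uniform distribution on $\{0,\dots,m\}$. The latter arises when the probability of availability is unknown and has a uniform prior.

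**Proof.** Suppose first that $m<\infty$. Let $V^l_j$ be the analogue of $v_j$ with $l$ vacancies. Put $b^l_j=V^l_j-V^{l-1}_j$ for $l\ge1$, and $b^0_j=\infty$. Then

$$V^l_j=V^l_{j+1}+\frac a{j+1}\sum_{s=1}^{j+1}\big(g_{j+1}(s)-b^l_{j+1}\big)^+,$$

and it is optimal to make an offer exactly when $g_j(r)\ge b^l_j$. If $b^l_{j+1}$ is non-increasing in $l$, subtraction gives

$$b^l_j=b^l_{j+1}+\frac a{j+1}\sum_{s=1}^{j+1}\Big(\min\{g_{j+1}(s),b^{l-1}_{j+1}\}-b^l_{j+1}\Big)^+.\tag{10}$$

In particular $b^l_{j+1}\le b^l_j\le b^{l-1}_{j+1}$. By backward induction, $b^l_j$ is non-increasing in $l$ and (10) holds for all $j$.

Put $z_j=j\pi_{j-1}$ for $1\le j\le m+1$. For $j\le m$ we have $z_j/\pi_j=j+\eta_j>0$ and $z_{j+1}/\pi_j=j+1$.

*Step 1.* For $s<j$ let $\delta_j(s)=(g_j(s)-g_j(s+1))/z_j\ge0$. We show that $\delta_j(s)\ge\delta_{j+1}(s)$. This is clear for $j=m$, since $\delta_{m+1}=0$. From (7),

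$$(j+\eta_j)\delta_j(s)=u(s)-u(s+1)+(j+1-s)\delta_{j+1}(s)+(s+1)\delta_{j+1}(s+1).$$

For $j<m$, subtract the same equation at $j+1$ and use the induction hypothesis to obtain

$$(j+\eta_j)\delta_j(s)-(j+1+\eta_{j+1})\delta_{j+1}(s)\ge-\delta_{j+2}(s)\ge-\delta_{j+1}(s).$$

Since $j+\eta_{j+1}\ge j+\eta_j>0$, the claim follows.

*Step 2.* Fix $r$. For $j\ge r$ put

$$x^l_j=\frac{b^l_j-g_j(r)}{z_j},\qquad \Delta_j(s)=\frac{g_j(s)-g_j(r)}{z_j}.$$

Equations (7) and (10) give $(j+\eta_j)x^l_j=F_{j+1}(x^l_{j+1},x^{l-1}_{j+1})$, where

$$F_k(x,y)=kx+a\sum_{s=1}^k\big(\min\{\Delta_k(s),y\}-x\big)^++r\delta_k(r)-u(r).$$

The function $F_k$ is non-decreasing in both arguments. When $x\ge0$, only the terms with $s<r$ contribute to the sum, and for these $\Delta_k(s)=\delta_k(s)+\dots+\delta_k(r-1)$. Step 1 therefore yields

$$F_{k+1}(x,y)\le F_k(x,y)+x\qquad(x\ge0,\ r<k\le m).\tag{11}$$

We prove by backward induction that

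$$(x^l_j)^+\ge(x^l_{j+1})^+\qquad(l\ge1,\ r\le j\le m).\tag{12}$$

For $j=m$ the right-hand side is 0. Let $j<m$, and suppose that $x=x^l_{j+1}>0$. Put $y=x^{l-1}_{j+1}\ge x$. The induction hypothesis gives $x^l_{j+2}\le x$ and $x^{l-1}_{j+2}\le y$. By (11),

$$(j+1+\eta_{j+1})x\le F_{j+2}(x,y)\le F_{j+1}(x,y)+x=(j+\eta_j)x^l_j+x.$$

Hence $x^l_j\ge x$, which proves (12).

If $m=\infty$, condition on $M\le n$. This leaves $\eta_1,\dots,\eta_n$ unchanged. Since $u$ is bounded, each $g_j(r)$ and $V^l_j$ converges as $n\to\infty$, so (12) passes to the limit.

By (12), $x^l_j\le0$ implies $x^l_{j+1}\le0$, which gives the cutoffs. Their ordering follows from the monotonicity of $g_j(r)$ in $r$ and of $b^l_j$ in $l$. ■

## 4. Conclusion

For distributions with no mass at 1 or 2, the cutoff structure of the classical rank problems [4], [9], [12] survives a random number of applicants, for all monotone utilities, exactly when $\rho$ is non-decreasing. The best choice condition of Presman and Sonin asks that $\rho$ cross the level 1 once. General utilities test every level.

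The restriction on $\pi_1$ and $\pi_2$ concerns only the converse, and it cannot simply be removed. If $M$ has support $\{1,3\}$, then $\rho_1>\rho_2$. Nevertheless, either the first applicant is accepted, or he is rejected and Theorems 2.4 and 3.2 apply with $j_0=2$. In both cases a cutoff strategy is optimal.

Two questions remain open. First, we have only a sufficient condition for several positions or refusable offers, and it does not cover all log-concave distributions. Second, Example (d) shows that monotonicity in time with visible gaps requires a restriction on the utility. Convex utilities and the choice of one of the $k$ best are natural cases to examine.
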